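\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Kt}{\textbf{K}$_t$}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\UU}{\mathsf{A}}
\newcommand{\eop}{\hspace{\fill}$\triangleleft$}

\begin{document}

\title{The exact expressive power of tense logic\\ on rational Kripke frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
On a rational Kripke frame, a formula of the basic tense logic \Kt{} with one propositional variable transforms languages into languages. We prove that a map on regular languages arises in this way, on some rational frame, if and only if it returns regular languages and is computable on automata in elementary time. Over the binary alphabet one frame suffices for all such maps. For every $k\geq 3$, the $k$-th existential level of the modal alternation hierarchy corresponds exactly to a nondeterministic space class. We then characterize the rational frames in which backward reachability from regular sets is effectively regular. They are the generated subframes of those rational frames on which the iteration of one fixed \Kt-formula computes backward reachability from every set of states in finitely many steps. The latter condition is invariant under isomorphism.
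\end{abstract}

\section{Introduction}

A symbolic model checker for an infinite state system works with finite descriptions of sets of states. In regular model checking \cite{BJNT,Kesten} these descriptions are finite automata. Bekker and Goranko \cite{BG} studied \emph{rational Kripke models}, whose transitions are given by an asynchronous transducer, and showed that all formulae of the basic tense logic \Kt{} have effectively regular extensions in them. They regarded \Kt{} as a minimal specification language, suited to local properties. They left its complexity partly open, and asked for large, structurally defined classes of rational models in which reachability can be model checked too.

Two later results are closest to ours. To \cite{To} confirmed their conjecture that the formula complexity is non-elementary. Lohrey and Zetzsche \cite{LZ}, joined by Kuske in \cite{ZKL}, proved that Boolean operations and rational transductions produce from any \emph{non-regular} language $L$ all languages arithmetical in $L$, and that one fixed multi-modal rational frame suffices for this. An analogue for infinite words is given in \cite{BKSZ}. These theorems do not describe what formulae can do with regular valuations, which are the ones used in model checking. There each extension is simply a regular language, and the question is how it can depend on the valuation.

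We answer this question. Once auxiliary states and transitions are allowed, the only restriction on \Kt{} is the running time of the algorithm in \cite{BG}. Our results are the following.

\begin{enumerate}
\item A map on regular languages is defined by a \Kt-formula on some rational frame if and only if it returns regular languages and is computable in elementary time. A map on all languages is so definable if and only if it is, in addition, arithmetical (Theorem \ref{thm:all}).

\item On regular languages the correspondence holds level by level, from the third alternation level on (Theorem \ref{thm:levels}). The space bounds are expressed in a size measure that lies between a polynomial and an exponential in the number of states.

\item The tense theory of an arbitrary Kripke model with finitely many variables can be translated compositionally into a rational model if and only if it is decidable in time bounded by a tower of exponentials of height linear in the modal rank (Theorem \ref{thm:transl}).

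\item There is an isomorphism-closed class of frames, specified by one \Kt-formula, such that the rational frames with effectively regular backward reachability are exactly the rational generated subframes of its rational members (Theorem \ref{thm:reach}). This solves the problem from \cite{BG} for symbolic reachability, up to taking generated subframes.
\end{enumerate}

From \cite{LZ,ZKL} we take the idea of using Myhill--Nerode classes as addresses, and of comparing two lists of addresses by matching their first entries and then successors. The non-regular half of Theorem \ref{thm:all} is their theorem, made uniform in $L$. The exponentiation of addresses goes back to Stockmeyer \cite{Stock}. Myhill--Nerode classes alone leave a gap of one exponential between the upper and lower bounds. We close it with addresses built from sets of tuples of states, in the spirit of Conway's factorizations \cite{Conway}.

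Section \ref{sec:prel} fixes the terminology, and Section \ref{sec:layers} reduces several relations to one. In Section \ref{sec:rulers} we simulate space bounded machines by formulae. Section \ref{sec:def} characterizes the definable operators, Section \ref{sec:compl} treats structure and formula complexity, and Section \ref{sec:reach} treats reachability.

\section{Preliminaries}\label{sec:prel}

\subsection{Tense logic and rational frames}

A relation on words is \textbf{rational} if an asynchronous two-tape finite automaton, or transducer, recognizes it. We use the standard closure properties of these relations \cite{Berstel}. A \textbf{rational frame} is a pair $\mathcal F=(S,R)$, where $S$ is a regular language and $R\subseteq S\times S$ is rational. A \textbf{rational model} adds a valuation in regular sets. On frames we also allow arbitrary valuations. Put
\[
\dia{R}X=\{u\mid \exists v\in X\,(uRv)\},\qquad \dia{R}^*X=\bigcup_{i\geq0}\dia{R}^iX .
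\]
The logic \Kt{} has the Boolean connectives, the diamonds $\dia R$ and $\dia{R^{-1}}$, and the dual boxes. We write $\varphi(X)$ for the extension of $\varphi(p)$ when $p$ is evaluated as $X$. If $X$ is regular, then an automaton for $\dia RX$ is obtained as a product of the transducer and an automaton for $X$. Hence $\varphi(X)$ is effectively regular \cite{BG}.

Let $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. A bound is \textbf{elementary} if it is at most $\exp_j(x)$ for some fixed $j$.

\subsection{Operators and alternation}

Fix a finite alphabet $\Sigma$. An \textbf{operator} assigns to every $X\subseteq\Sigma^*$ a language over some fixed finite alphabet. It is an operator \textbf{on} $\Sigma$ if its values are subsets of $\Sigma^*$. A \Kt-formula $\varphi(p)$ \textbf{defines} the operator $\Phi$ on a rational frame, whose states include $\Sigma^*$, if $\varphi(X)=\Phi(X)$ for all $X\subseteq\Sigma^*$.

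It is convenient to work with several relations first. A \textbf{term} is a multi-modal formula $\varphi(p)$ whose relation symbols are interpreted as rational relations on $\Delta^*$, for some finite $\Delta\supseteq\Sigma$. It defines the operator $X\mapsto\varphi(X)$. Any regular language $K$ can be used in a term, since $K=\dia{\mathrm{id}_K}\top$.

\begin{definition}
The class $\EE_0=\UU_0$ consists of $p$, $\neg p$, and all formulae without variables. The class $\EE_{k+1}$ is the closure of $\EE_k\cup\UU_k$ under $\wedge$, $\vee$ and diamonds. The class $\UU_{k+1}$ is its closure under $\wedge$, $\vee$ and boxes. An operator is $\EE_k$, respectively $\UU_k$, if a term of that class defines it.
\end{definition}

Every formula $\varphi(p)$ is equivalent to one in some $\EE_k$, and negation exchanges $\EE_k$ and $\UU_k$ up to equivalence.

\subsection{Size measures and machines}

Write $u\equiv_Xv$ if $uz\in X\Leftrightarrow vz\in X$ for all $z\in\Sigma^*$. For regular $X$, let $\mathcal A_X$ be its minimal complete deterministic automaton, with set of states $Q$, and let $n(X)=|Q|$.

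\begin{definition}
Let $c\geq1$. A \textbf{$c$-test} is a pair $(\bar z,\bar b)\in(\Sigma^*)^c\times\{0,1\}^c$. A tuple $\bar q\in Q^c$ \textbf{passes} it if, for each $i$, the word $z_i$ is accepted from $q_i$ exactly when $b_i=1$. For $A\subseteq Q^c$, let $A^\bot$ be the set of $c$-tests passed by no member of $A$. We denote by $N_c(X)$ the number of different sets $A^\bot$.
\end{definition}

The empty set and the singletons give pairwise different sets $A^\bot$, so
\[
n(X)^c<N_c(X)\leq2^{n(X)^c}.
\]
Also $N_c(X)\leq N_{c+1}(X)$, because $(A\times\{q\})^\bot$ determines $A^\bot$ for any fixed $q$. Thus every polynomial in $N_c(X)$ is bounded by $N_d(X)^d$ for some $d$.

A \textbf{one-way machine} is a nondeterministic Turing machine with one work tape and an input tape that is read once, from left to right. It accepts a word \textbf{in space} $m$ if some accepting computation reads the whole word and visits at most $m$ work cells. We identify $\mathcal A_X$ with its transition table, with the states in breadth-first order.

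\begin{definition}
Let $\Phi$ map the regular subsets of $\Sigma^*$ to subsets of $\Sigma^*$.
\begin{enumerate}
\item $\Phi$ is \textbf{elementary} if its values are regular and an automaton for $\Phi(X)$ can be computed from $\mathcal A_X$ in elementary time.
\item A one-way machine \textbf{recognizes $\Phi$ in space $s(X)$} if, for every regular $X$, it accepts $\mathcal A_X\#w$ exactly when $w\in\Phi(X)$, and in that case accepts it in space $s(X)$.
\end{enumerate}
\end{definition}

Note that the bound $s(X)$ does not depend on $w$.

\section{Layered frames}\label{sec:layers}

A frame $(S,R)$ is a \textbf{generated subframe} of $(S',R')$ if $S\subseteq S'$ and $R=R'\cap(S\times S')$. So edges may enter $S$, but none leaves it.

\begin{definition}
Let $\mathcal F=(S,R)$ be a rational frame with $S\subseteq\Delta^*$, and let $T_1,\dots,T_r$ be rational relations on $\Delta^*$, where $r\geq0$. Take new letters $\ell_0,\dots,\ell_{r+1}$. The \textbf{layered extension} $\mathcal F[T_1,\dots,T_r]=(S',R')$ adds to $\mathcal F$ the states $\ell_iw$, for $0\leq i\leq r+1$ and $w\in\Delta^*$, and the edges
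\[
\ell_iw\to\ell_{i+1}w\ \ (i\leq r),\qquad \ell_{r+1}w\to w\ \ (w\in S),\qquad \ell_{i-1}u\to\ell_{i+1}v\ \ (uT_iv).
\]
\end{definition}

This is a rational frame, and $\mathcal F$ is a generated subframe of it. A path has at most $r+2$ edges that start outside $S$. Hence, for every $Z\subseteq S'$,
\begin{equation}\label{eq:reach}
\dia{R'}^*Z=\bigcup_{i\leq r+2}\dia{R'}^i\bigl(Z\cup\dia R^*(Z\cap S)\bigr).
\end{equation}

\begin{lemma}\label{lem:layers}
For every term $\varphi(p)$ over $T_1,\dots,T_r$ there is a \Kt-formula $\varphi^\sharp(p)$ such that in $\mathcal F[T_1,\dots,T_r]$
\[
\varphi^\sharp(Z)=S\cap\varphi(Z\cap S)\quad\text{for all }Z\subseteq S'.
\]
The formula $\varphi^\sharp$ does not depend on $\mathcal F$, on $\Delta$, or on the interpretation of the $T_i$. If $\varphi\in\EE_k$ and $k\geq1$, then $\varphi^\sharp$ can be taken in $\EE_k$.
\end{lemma}

\begin{proof}
Call $\ell_i\Delta^*$ layer $i$. Call $S$ layer $r+2$, and let $\ell_{r+2}$ be the empty word. Write $\lozenge$ and $\blacklozenge$ for the forward and backward diamonds. For $i\leq r+1$, the longest path ending in a given state of layer $i$ has length $i$. Every state in $S$ ends a path of length $r+2$. So the layers are defined by the formulae
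\[
\lambda_i=\blacklozenge^i\top\wedge\neg\blacklozenge^{i+1}\top\quad(i\leq r+1),\qquad\lambda_{r+2}=\blacklozenge^{r+2}\top .
\]
Put
\begin{align*}
\mathrm{down}_i\,\psi&=\lozenge(\lambda_1\wedge\lozenge(\lambda_2\wedge\dots\lozenge(\lambda_i\wedge\psi)\dots)),\qquad \mathrm{down}_0\,\psi=\psi,\\
\mathrm{up}_i\,\psi&=\lambda_i\wedge\blacklozenge(\lambda_{i-1}\wedge\dots\blacklozenge(\lambda_0\wedge\psi)\dots).
\end{align*}
Edges between consecutive layers do not change the word. Therefore $\mathrm{down}_i\,\psi$ holds at $\ell_0w$ iff the state $\ell_iw$ exists and satisfies $\psi$. Likewise, $\mathrm{up}_i\,\psi$ holds exactly at the states $\ell_iw$ for which $\ell_0w$ satisfies $\psi$.

Let the translation $t$ commute with the Boolean connectives, and let
\[
t(p)=\mathrm{down}_{r+2}\,p,\qquad t(\dia{T_i}\psi)=\mathrm{down}_{i-1}\,\lozenge\,\mathrm{up}_{i+1}\,t(\psi).
\]
By induction, $t(\psi)$ holds at $\ell_0w$ iff $w\in\psi(Z\cap S)$. Take $\varphi^\sharp=\mathrm{up}_{r+2}\,t(\varphi)$.

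Apart from formulae without variables, diamonds are translated by diamonds and boxes by boxes. On layer $0$, the $\EE_1$-formula $t(p)$ also has the $\UU_1$-form $\mathrm{down}_{r+2}\top\wedge\neg\,\mathrm{down}_{r+2}\neg p$. Choosing the appropriate form at each occurrence of $p$ preserves the class $\EE_k$.\eop
\end{proof}

\begin{proposition}\label{prop:univ}
Let $k\geq1$. An operator on $\Sigma$ is $\EE_k$ iff a \Kt-formula in $\EE_k$ defines it on some rational frame. For $\Sigma=\{0,1\}$, one rational frame $\mathcal U$ serves for all $k$ and all such operators.
\end{proposition}

\begin{proof}
A \Kt-formula on $(S,R)$, conjoined with $S$, is a term over $R$ and $R^{-1}$. For the converse, apply Lemma \ref{lem:layers} to $\mathcal F=(\Sigma^*,\emptyset)$. To obtain $\mathcal U$, it remains to show that finitely many fixed relations suffice for $\Sigma=\{0,1\}$.

Given a term $\varphi$ over $\Delta$, choose an injective morphism $g:\Delta^*\to\Sigma^*$, and let $G$ be the graph of its restriction to $\Sigma^*$. Replace each relation $T$ by $\{(g(u),g(v))\mid uTv\}$, replace $p$ by $\dia{G^{-1}}p$, and prefix the result by $\dia G$. This term defines the same operator and uses only relations on $\Sigma^*$. Since $G^{-1}$ is a partial function, $\dia{G^{-1}}p$ has an $\UU_1$-form as above, so the class is preserved.

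Now let $T\subseteq\Sigma^*\times\Sigma^*$ be recognized by a transducer with states $1,\dots,s$, each transition of which reads one letter on one tape. Mark the letters of the second tape with a bar, and write the accepting runs as words
\[
\$\,\bullet^{i_0}a_1\bullet^{i_1}\cdots a_m\bullet^{i_m}\,\$
\]
over $\Delta_0=\{0,1,\bar0,\bar1,\bullet,\$\}$. These are the words that begin with $\$\bullet$, end with $\bullet\$$, and avoid a certain finite set of factors. Such conditions are expressible by a formula $\kappa_T$ without variables, using the relation $\{(uw,w)\mid u,w\in\Delta_0^*\}$ and the relations $\{(aw,w)\mid w\in\Delta_0^*\}$ for $a\in\Delta_0$. Let $\pi_1,\pi_2$ be the morphisms that extract the contents of the two tapes. Then $\dia T\psi$ is equivalent to $\dia{\pi_1^{-1}}(\kappa_T\wedge\dia{\pi_2}\psi)$, and the relations used here do not depend on $T$.\eop
\end{proof}

\section{Rulers and simulation of machines}\label{sec:rulers}

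We construct terms by repeated use of the following observation.

\begin{lemma}\label{lem:forall}
Let $T$ be a rational relation, $f_1,\dots,f_m$ total rational functions, and $P_1,\dots,P_m$ $\UU_r$-operators, where $r\geq0$. Let $C$ be a Boolean combination of the conditions $f_i(v)\in P_i(X)$ and of regular conditions on $v$. Then the operator
\[
X\mapsto\{u\mid\text{every }v\text{ with }uTv\text{ satisfies }C\}
\]
is $\UU_{r+1}$.
\end{lemma}

\begin{proof}
The condition $f_i(v)\in P_i(X)$ is $[f_i]P_i$, and its negation is $[f_i]\neg P_i$. Both are $\UU_{r+1}$. This class is closed under $\wedge$, $\vee$ and $[T]$.\eop
\end{proof}

In our applications $T$ marks some factors of $u$ and may append a word. Each $f_i$ outputs some of these pieces \emph{in their left-to-right order}, possibly with separators. Lists and tuples are written with fresh separators, and well-formedness is always a regular condition.

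\begin{definition}
A \textbf{matching} $M$ assigns to each $X\subseteq\Sigma^*$ a binary relation $M_X$ on the words over a fixed alphabet. It is $\UU_r$ if the operator $X\mapsto\{x\,{;}\,y\mid M_X(x,y)\}$ is. A \textbf{ruler of length $m$} for $M_X$ is a sequence of words $x_1,\dots,x_m$ such that $M_X(x_i,x_j)$ holds iff $i=j$.
\end{definition}

Nothing else is required of $M_X$. In particular, it need not be symmetric or transitive.

\begin{lemma}\label{lem:rulers}
Let $r\geq1$.
\begin{enumerate}
\item The relation $\equiv_X$ is an $\UU_1$-matching. It has a ruler of length $n(X)$ if $X$ is regular, and rulers of all finite lengths otherwise.
\item For $\UU_r$-matchings $M$ and $M'$ there is an $\UU_r$-matching $M\times M'$ that has a ruler of length $mm'$ whenever $M_X$ and $M'_X$ have rulers of lengths $m$ and $m'$.
\item For every $c$ there is an $\UU_1$-matching that has a ruler of length at least $N_c(X)^c$ for every regular $X$.
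\item For every $\UU_r$-matching $M$ there is an $\UU_{r+1}$-matching that has a ruler of length $2^m$ whenever $M_X$ has one of length $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Apply Lemma \ref{lem:forall} with $P_1(X)=P_2(X)=X$. The relation $T$ appends an arbitrary $z$ to $u\,{;}\,v$, and the two functions output $uz$ and $vz$. Pairwise inequivalent words form a ruler, so the Myhill--Nerode theorem gives the lengths.

2. Let $(x,x')$ match $(y,y')$ if $M_X(x,y)$ and $M'_X(x',y')$. This has the form $[f]M\wedge[f']M'$. The Cartesian product of two rulers is a ruler.

3. Consider words consisting of a list of $c$-tuples of words and a list of $c$-tests. A tuple of words stands for the tuple of states that it reaches. Let $M_X(x,y)$ say that no tuple listed in $x$ passes a test listed in $y$. This is $\UU_1$ by Lemma \ref{lem:forall}: mark a tuple $\bar u$ in $x$ and a test $(\bar z,\bar b)$ in $y$, and let $f_i$ output $u_iz_i$.

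Let $X$ be regular and $n=n(X)$. For $A\subseteq Q^c$, let $\overline A$ be the set of tuples that pass no test in $A^\bot$. Then $A\subseteq\overline A$ and $\overline A^{\,\bot}=A^\bot$. Hence there are exactly $N_c(X)$ \emph{closed} sets, that is, sets with $A=\overline A$. Among them we can choose distinct sets $A_1,\dots,A_m$ of equal cardinality, with $m\geq N_c(X)/(n^c+1)$.

If $i\neq j$, then $A_i\not\subseteq A_j=\overline{A_j}$, so some member of $A_i$ passes some test $t_{ij}\in A_j^\bot$. Let $x_j$ list the members of $A_j$ and the tests $t_{ij}$ for $i\neq j$. Then $M_X(x_j,x_j)$ holds, while $t_{ij}$ refutes $M_X(x_i,x_j)$ for $i\neq j$. So $x_1,\dots,x_m$ is a ruler.

Multiply $M$ by $c$ copies of $\equiv_X$ and by equality on a two-element set. This gives a ruler of length $2n^cm\geq N_c(X)$. Finally, take the product of $c$ copies of the resulting matching.

4. Consider lists of pairs $(x,b)$, where $b$ is a bit. Let $y$ match $y'$ if $M_X(x,x')$ implies $b=b'$, for all entries $(x,b)$ of $y$ and $(x',b')$ of $y'$. This is $\UU_{r+1}$ by Lemma \ref{lem:forall}. If $x_1,\dots,x_m$ is a ruler for $M_X$, then the $2^m$ lists $(x_1,b_1),\dots,(x_m,b_m)$ form a ruler.\eop
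\end{proof}

Next we describe how a machine obtains information about $X$. A \textbf{fact list} for $X$ is a word listing finitely many true statements of the forms `$u\in X$', `$u\notin X$' and `$u\equiv_Xv$'. By Lemma \ref{lem:forall}, the operator that sends $X$ to the set of its fact lists is $\UU_1$: mark one statement and append a word $z$.

Let $U$ be the set of words whose membership or non-membership is stated in a fact list. The list is \textbf{complete} if $\epsilon\in U$ and, for all $u\in U$ and $a\in\Sigma$, it contains a statement `$ua\equiv_Xv$' with $v\in U$. A complete list exhibits a deterministic automaton for $X$ with set of states $U$. So a non-regular language has no complete list. A regular language has one of length $O(n(X)^2)$, since each state of $\mathcal A_X$ is reached by a word of length less than $n(X)$.

\begin{lemma}\label{lem:sim}
Let $M$ be an $\UU_r$-matching, where $r\geq1$, and let $\mathcal N$ be a one-way machine. There is an $\EE_{r+2}$-term $\beta(p)$ with the following properties, for every $X\subseteq\Sigma^*$ and every word $w$.
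\begin{enumerate}
\item If $w\in\beta(X)$, then $\mathcal N$ accepts $f\#w$ for some fact list $f$ for $X$.
\item If $\mathcal N$ accepts $f\#w$ in space $m$ for some fact list $f$ for $X$, and $M_X$ has a ruler of length at least $m$, then $w\in\beta(X)$.
\end{enumerate}
As a formula, $\beta$ depends only on the formula for $M$. The alphabet $\Sigma$ and the machine $\mathcal N$ affect only the interpretation of its relation symbols.
\end{lemma}

\begin{proof}
We may assume that the initial state of $\mathcal N$ is not accepting. Write a configuration on $m$ cells as a word of length $m$, in which the scanned cell also carries the control state. A \emph{row} is a word
\[
a\,[x_1,\sigma_1,\sigma'_1]\cdots[x_m,\sigma_m,\sigma'_m]\qquad(m\geq1)
\]
such that $\mathcal N$ can move in one step from the \emph{old} configuration $\sigma_1\cdots\sigma_m$ to the \emph{new} configuration $\sigma'_1\cdots\sigma'_m$ while reading $a$. Here $a$ is an input letter or a symbol for reading nothing. The \emph{addresses} $x_i$ are arbitrary words over the alphabet of $M$.

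A \emph{protocol} is a non-empty sequence of rows in which the first old configuration is initial and the last new configuration is accepting. Its \emph{input} is the sequence of letters read in its rows. The protocols form a regular language, and the input is a rational function of the protocol.

Say that a cell with address $x$ matches a cell of the next row with address $y$ if $M_X(x,y)$. A protocol is \emph{correct} if any two consecutive rows satisfy the following conditions.
\begin{enumerate}
\item[(i)] Their first cells match.
\item[(ii)] If a cell $e$ of the first row matches a cell $e'$ of the second, then the new symbol of $e$ is the old symbol of $e'$. Moreover, either both cells are last in their rows, or neither is and their right neighbours match.
\end{enumerate}
Correctness is $\UU_{r+1}$ by Lemma \ref{lem:forall}. Let $\beta$ say of $w$ that there is a correct protocol whose input is $f\#w$, where $f$ is a fact list for $X$. This is one diamond applied to an $\UU_{r+1}$-term.

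In a correct protocol, induction on $i$ shows that the $i$-th cells of consecutive rows match and that the rows have equal length. So the new configuration of each row is the old configuration of the next, and the protocol records an accepting computation. This proves 1, without any assumption on the addresses.

For 2, record the computation in rows of $m$ cells, and give the $i$-th cell of every row the $i$-th word of the ruler as its address. Two cells then match exactly when they are in the same position, so the protocol is correct.

Finally, every use of Lemma \ref{lem:forall} in the construction, including the one for fact lists, involves a fixed Boolean combination of a fixed number of conditions. Only the rational relations and regular languages in these conditions depend on $\Sigma$ and $\mathcal N$.\eop
\end{proof}

\section{Operators definable in \Kt}\label{sec:def}

We first show that the measure $N_c$ also governs the cost of model checking.

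\begin{lemma}\label{lem:first}
For every term $\varphi\in\EE_1\cup\UU_1$ there is $c$ such that, for regular $X$, the minimal automaton of $\varphi(X)$ has size polynomial in $N_c(X)$ and can be computed from $\mathcal A_X$ in space polynomial in $N_c(X)$.
\end{lemma}

\begin{proof}
By complementation we may assume that $\varphi\in\EE_1$. We claim that there are $c\geq1$ and an asynchronous automaton $\mathcal T$ with $c+1$ tapes, whose final states carry labels from $\{0,1\}^c$, with the following property for all $X$:
\begin{quote}
$w\in\varphi(X)$ iff $\mathcal T$ accepts some $(w,v_1,\dots,v_c)$, with $v_i\in\Sigma^*$, in a state whose label $\bar b$ satisfies $v_i\in X\Leftrightarrow b_i=1$ for all $i$.
\end{quote}
This follows by induction on $\varphi$. A formula without variables defines a regular language; leave the extra tape empty and allow both labels. For $p$, require $v_1=w$ and the label $1$. For $\neg p$, require the same with the label $0$, or else that $w\notin\Sigma^*$. For a disjunction, add unused tapes with arbitrary labels and take the union. For a conjunction, take the product synchronized on the first tape only. For a diamond, compose with its transducer along the first tape.

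We may assume that each transition of $\mathcal T$ reads at most one letter. For a state $t$ of $\mathcal T$, let $A_t(w)\subseteq Q^c$ consist of the tuples reached in $\mathcal A_X$ by those $\bar v$ for which $\mathcal T$ can reach $t$ reading $(w,\bar v)$. Then $ww'\in\varphi(X)$ iff there are a state $t$ and a test $(\bar z,\bar b)\notin A_t(w)^\bot$ such that $\mathcal T$ can read $(w',\bar z)$ from $t$ to a final state labelled $\bar b$. Thus the sets $A_t(w)^\bot$ determine the residual of $\varphi(X)$ by $w$. If $\mathcal T$ has $s$ states, there are at most $N_c(X)^s$ residuals.

The pairs $(t,\bar q)$ are the states of a nondeterministic automaton for $\varphi(X)$, and there are fewer than $sN_c(X)$ of them. Run the subset construction on it, keeping one subset for each residual found. Equivalence of two subsets is decidable in polynomial space, which gives the space bound.\eop
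\end{proof}

\begin{theorem}\label{thm:levels}
Let $k\geq3$, and let $\Phi$ map the regular subsets of $\Sigma^*$ to subsets of $\Sigma^*$. The following are equivalent.
\begin{enumerate}
\item On some rational frame, a \Kt-formula $\varphi\in\EE_k$ satisfies $\varphi(X)=\Phi(X)$ for all regular $X\subseteq\Sigma^*$.
\item For some $c$, a one-way machine recognizes $\Phi$ in space $\exp_{k-3}(N_c(X)^c)$.
\end{enumerate}
In 1 we can also require that $\varphi(X)=\emptyset$ for all non-regular $X\subseteq\Sigma^*$. For $\Sigma=\{0,1\}$ the frame can be taken to be $\mathcal U$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:univ} we may work with terms.

$1\Rightarrow2$. Let $\mathrm{poly}$ stand for a polynomial in $N_c(X)$, where the polynomial and $c$ depend on the term. The operations $\wedge$, $\vee$ and the diamonds have polynomial cost on nondeterministic automata. By Lemma \ref{lem:first}, an $\EE_2$-term therefore has a nondeterministic automaton of size $\mathrm{poly}$. Each further level requires one determinization. So for $j\geq2$ an $\EE_j$-term has a nondeterministic automaton that can be constructed and stored in space $\exp_{j-2}(\mathrm{poly})$.

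The term $\varphi$ is built by $\wedge$, $\vee$ and diamonds from a fixed number of $\EE_{k-1}$-terms and their negations. The machine reads $\mathcal A_X$ and constructs automata for these terms, in space $s=\exp_{k-3}(\mathrm{poly})$. Determinization, complementation, unions and products turn them into an automaton for $\varphi(X)$. A state of that automaton takes $O(s)$ bits, and its transitions can be checked in space polynomial in $s$. The machine simulates it on $w$ without writing it down. Increasing $c$ absorbs all the polynomials.

$2\Rightarrow1$. Let $\mathcal N$ work as follows on the input $f\#w$. It stores $f$ and rejects unless $f$ is complete. It minimizes the automaton exhibited by $f$, which gives $\mathcal A_X$ if $f$ is a fact list for $X$. Then it simulates the given machine on $\mathcal A_X\#w$, checking that $w\in\Sigma^*$.

If $f$ is a fact list for $X$ and $\mathcal N$ accepts $f\#w$, then $X$ is regular and $w\in\Phi(X)$. Conversely, let $X$ be regular and $w\in\Phi(X)$, and take a complete list $f$ of length $O(n(X)^2)$. Then $\mathcal N$ accepts $f\#w$ in space $\exp_{k-3}(N_d(X)^d)$, for a suitable constant $d$.

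Part 3 of Lemma \ref{lem:rulers}, followed by $k-3$ applications of part 4, gives an $\UU_{k-2}$-matching with rulers of at least that length. Lemma \ref{lem:sim} now gives an $\EE_k$-term whose value is $\Phi(X)$ for regular $X$, and $\emptyset$ otherwise.\eop
\end{proof}

An operator $\Phi$ is \textbf{arithmetical} if the relation $w\in\Phi(X)$ is defined by one formula of first-order arithmetic with a predicate for $X$.

\begin{theorem}\label{thm:all}
\begin{enumerate}
\item A map from the regular subsets of $\Sigma^*$ to subsets of $\Sigma^*$ is the restriction of an operator defined by a \Kt-formula on some rational frame iff it is elementary.
\item An operator on $\Sigma$ is defined by a \Kt-formula on some rational frame iff it is arithmetical and its restriction to regular languages is elementary.
\end{enumerate}
For $\Sigma=\{0,1\}$ the frame can always be taken to be $\mathcal U$.
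\end{theorem}

\begin{proof}
1. A fixed formula is evaluated by a fixed number of products and determinizations, hence in elementary time. Conversely, if $\Phi$ is elementary, a one-way machine can compute an automaton for $\Phi(X)$ and run it on $w$. Its space is elementary in $n(X)$, so Theorem \ref{thm:levels} applies for some $k$.

2. Rational relations are decidable, so every definable operator is arithmetical. Its restriction is elementary by 1.

Conversely, let $\Phi$ have both properties. By Theorem \ref{thm:levels} there is a term $\varphi_1$ whose value is $\Phi(X)$ for regular $X$ and $\emptyset$ otherwise. The same theorem, applied to a constant map, gives a term $\rho$ whose value is $\Sigma^*$ for regular $X$ and $\emptyset$ otherwise.

By the normal form of arithmetical relations, there are an oracle machine $\mathcal O$ and quantifiers $\mathsf Q_i$ over $\Sigma^*$, all independent of $X$, such that
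\[
w\in\Phi(X)\iff\mathsf Q_1y_1\cdots\mathsf Q_my_m\ \bigl(\mathcal O^X\text{ accepts }w\,{;}\,y_1\,{;}\cdots{;}\,y_m\bigr).
\]
Let $\mathcal N$ store its input $f\#v$ and simulate $\mathcal O$ on $v$. It answers the queries from $f$, and rejects if an answer is missing. Apply Lemma \ref{lem:sim} with the matching $\equiv_X$. For non-regular $X$ there are rulers of every length, so the resulting term defines exactly the language accepted by $\mathcal O^X$.

Each quantifier is the diamond or the box of the rational relation that appends ${;}\,y$ for an arbitrary $y\in\Sigma^*$. After intersecting with $\Sigma^*$ we have a term $\varphi_2$ with $\varphi_2(X)=\Phi(X)$ for all non-regular $X$, and $\varphi_2(X)\subseteq\Sigma^*$ for all $X$. Then $\varphi_1\vee(\neg\rho\wedge\varphi_2)$ defines $\Phi$, and Proposition \ref{prop:univ} completes the proof.\eop
\end{proof}

\begin{example}
Each of the following operators on $\{0,1\}$ is arithmetical and is elementary on regular languages: the Kleene star, reversal, $X\mapsto\{w\mid ww\in X\}$, and the operator that returns $X$ if $X$ is star-free and $\emptyset$ otherwise. So each of them is defined by a single \Kt-formula on $\mathcal U$.
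\end{example}

\section{Complexity}\label{sec:compl}

\subsection{Structure complexity}

Here the formula is fixed. Let $j$-\textsc{ExpSpace} be the class of languages decidable in space $\exp_j(P(n))$ for some polynomial $P$. Level-by-level completeness results for first-order logic on automatic structures are due to Kuske \cite{Kuske}. Theorem \ref{thm:levels} gives the following for \Kt.

\begin{corollary}
Let $k\geq3$. A language $L\subseteq\{0,1\}^*$ is in $(k-2)$-\textsc{ExpSpace} iff there is a \Kt-formula $\varphi\in\EE_k$ such that, on $\mathcal U$,
\[
L=\{x\in\{0,1\}^*\mid\varphi(\{x\})\neq\emptyset\}.
\]
For a fixed rational frame and a fixed $\varphi\in\EE_k$, deciding whether $\varphi(X)\neq\emptyset$, given a deterministic automaton for $X$, is in $(k-2)$-\textsc{ExpSpace}. On $\mathcal U$ this problem is complete for that class, for a suitable $\varphi\in\EE_k$.
\end{corollary}

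\begin{proof}
For the upper bounds, run the machine of Theorem \ref{thm:levels} and guess $w$ letter by letter. Since $N_c(X)\leq2^{n(X)^c}$, this takes nondeterministic space $\exp_{k-2}(c\,n(X)^c)$, and Savitch's theorem applies.

If $X=\{x\}$, each of the $|x|+1$ states reached by a prefix of $x$ is the only state that accepts the corresponding suffix. So different sets of $c$-tuples of these states give different sets $A^\bot$, and $N_c(\{x\})\geq2^{(|x|+1)^c}$. Given $L$ in $(k-2)$-\textsc{ExpSpace}, let $\Phi(X)=\{0,1\}^*$ if $X=\{x\}$ with $x\in L$, and $\Phi(X)=\emptyset$ otherwise. Then $\Phi$ satisfies condition 2 of Theorem \ref{thm:levels}, which gives $\varphi$. For completeness, choose a complete language $L$.\eop
\end{proof}

\subsection{Formula complexity}

Now the model is fixed. The \textbf{modal rank} of a formula is its greatest number of nested modalities. The cost of model checking a rational model is bounded by a tower of exponentials whose height is linear in that rank. We show that every model obeying such a bound can be translated into a rational one.

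\begin{definition}
Let $\mathcal M$ be any Kripke model with finitely many propositional variables. A \textbf{translation} of $\mathcal M$ into a rational model $\mathcal M'$ consists of \Kt-formulae $\delta$, $\gamma_+(q)$, $\gamma_-(q)$, and $\theta_p$ for each variable $p$. They determine a map $\tau$ by
\begin{gather*}
\tau(p)=\theta_p,\qquad\tau(\neg\varphi)=\delta\wedge\neg\tau(\varphi),\qquad\tau(\varphi\wedge\psi)=\tau(\varphi)\wedge\tau(\psi),\\
\tau(\top)=\delta,\qquad\tau(\dia{R^{\pm1}}\varphi)=\gamma_\pm(\tau(\varphi)).
\end{gather*}
We require that $\varphi$ is satisfiable in $\mathcal M$ iff $\tau(\varphi)$ is satisfiable in $\mathcal M'$.
\end{definition}

\begin{theorem}\label{thm:transl}
A Kripke model $\mathcal M$ with finitely many variables has a translation into a rational model iff, for some $c$, satisfiability in $\mathcal M$ of a formula $\varphi$ of modal rank $d$ is decidable in time $\exp_{c(d+1)}(|\varphi|)$. The rational model can be based on $\mathcal U$.
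\end{theorem}

\begin{proof}
Suppose that a translation exists. The formula $\tau(\varphi)$ has modal rank $O(d+1)$ and size $s\leq2^{O(d+1)}|\varphi|$. If its subformulae of rank at most $i$ have deterministic automata of size at most $b$, then those of rank $i+1$ have deterministic automata of size $2^{O(sb)}$. The time bound follows.

Conversely, assume the time bound. Let $\mathcal B_d$ be the finite Boolean algebra of extensions in $\mathcal M$ of the formulae of rank at most $d$. Its atoms are the non-empty extensions of the usual normal forms of rank $d$ (cf.\ \cite{Fine}), whose number and length are at most $\exp_{O(d+1)}(1)$. So there is a constant $C\geq1$ such that in time $\exp_{C(d+1)}(1)$ we can list the atoms of $\mathcal B_0,\dots,\mathcal B_d$ in a fixed order, the inclusions between them, and the values of $\dia{R^{\pm1}}$ on the atoms of $\mathcal B_{d-1}$.

Put $L_{-1}=0$ and $L_d=L_{d-1}+\exp_{C(d+1)}(1)$. To a word $w\in\{0,1\}^*$ we assign sets $a_{-1}(w)\supseteq a_0(w)\supseteq\cdots$, where $a_{-1}(w)$ is the set of all states of $\mathcal M$. The bits of $w0^\omega$ in positions $L_{d-1}+1,\dots,L_d$ form a binary number. Taken modulo the number of atoms of $\mathcal B_d$ inside $a_{d-1}(w)$, it selects one of these atoms, which we call $a_d(w)$. For $B\in\mathcal B_d$ let
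\[
h(B)=\{w\mid a_d(w)\subseteq B\}.
\]
This does not depend on the choice of $d$, and $h$ preserves the Boolean operations. Every atom is selected by some word, so $h$ is injective. Membership of $w$ in $h(B)$ depends only on the first $L_d$ bits of $w0^\omega$. Thus $h(B)$ is regular, and an automaton for it can be computed in time elementary in $L_d$.

We claim that $n(h(B))>L_{d-1}$ if $d$ is least with $B\in\mathcal B_d$. This is clear for $d=0$. Otherwise some atom of $\mathcal B_{d-1}$ meets both $B$ and its complement. Take a word $u$ of length $L_{d-1}$ that selects this atom. The residual of $h(B)$ by any prefix of $u$ is neither empty nor full. Suppose that two distinct prefixes $u_1$ and $u_1v$ have the same residual. Then $u_1v^{L_d}$ has it too. But the residual by a word of length at least $L_d$ is empty or full. So all prefixes of $u$ have different residuals, which proves the claim.

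Define maps $\Gamma_\pm$ on regular languages as follows. Given $X$, take the largest $d\geq0$ with $L_{d-1}<n(X)$, and search for $B\in\mathcal B_d$ with $h(B)=X$. Return $h(\dia{R^{\pm1}}B)$ if there is one, and $\emptyset$ otherwise. The running time is elementary in $n(X)$ and $L_{d+1}$. Since $\exp_{Cd}(1)\leq n(X)$, the number $L_{d+1}$ is itself elementary in $n(X)$. By the claim, $\Gamma_\pm(h(B))=h(\dia{R^{\pm1}}B)$ for every $B\in\bigcup_d\mathcal B_d$.

Theorem \ref{thm:all} gives formulae $\gamma_\pm$ for $\Gamma_\pm$ on $\mathcal U$. Let $\delta$ define the layer $\{0,1\}^*$, let $\theta_p=p$, and evaluate $p$ as the $h$-image of its value in $\mathcal M$. By induction, the extension of $\tau(\varphi)$ is the $h$-image of the extension of $\varphi$. As $h$ is injective, one of them is empty iff the other is.\eop
\end{proof}

The standard decision procedures give this time bound when the states, transitions and valuation of $\mathcal M$ are tree-automatic, or Presburger definable, or semialgebraic with rational coefficients. So the tense theory of each such model translates into a rational model on the one frame $\mathcal U$.

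\section{Model checking reachability on rational frames}\label{sec:reach}

A rational frame $(S,R)$ has \textbf{effective reachability} if there is an algorithm that computes an automaton for $\dia R^*X$ from an automaton for any regular $X\subseteq S$. It has \textbf{elementary reachability} if this can be done in elementary time. Pushdown systems have elementary reachability \cite{BEM}, and lossy channel systems have effective reachability \cite{AJ}. Both notions refer to the presentation of the frame. The next one does not.

\begin{definition}
A \Kt-formula $\alpha(p)$ \textbf{accelerates} a Kripke frame $(W,R)$ if, for every $Z\subseteq W$,
\[
Z\cup\dia RZ\ \subseteq\ \alpha(Z)\ \subseteq\ \dia R^*Z
\]
and the sequence $Z,\alpha(Z),\alpha(\alpha(Z)),\dots$ is eventually constant.
\end{definition}

The final value of that sequence is then $\dia R^*Z$. For $\alpha=p\vee\dia Rp$, the definition says that plain backward search always terminates. Acceleration is a standard way of making symbolic search terminate. For flat acceleration, the systems on which it succeeds were characterized in \cite{BFLS}. We show that one tense formula succeeds whenever any algorithm does, after finitely many layers have been added to the frame.

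\begin{theorem}\label{thm:reach}
There is a \Kt-formula $\alpha(p)\in\EE_3$ such that the following are equivalent for every rational frame $\mathcal F$.
\begin{enumerate}
\item $\mathcal F$ has effective reachability.
\item $\mathcal F$ is a generated subframe of a rational frame that is accelerated by $\alpha$.
\item For each layered extension of $\mathcal F$ it is decidable, given a regular valuation and a formula of \Kt{} extended with the modality $\dia R^*$, whether the formula is satisfiable in the resulting model.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $M$ be the product of three copies of $\equiv_X$. Its defining formula does not depend on the alphabet. Let $\beta\in\EE_3$ be the formula that Lemma \ref{lem:sim} assigns to $M$, with relation symbols $T_1,\dots,T_r$, and put
\[
\alpha(p)=p\vee\dia Rp\vee\beta^\sharp(p).
\]
By Lemmas \ref{lem:layers} and \ref{lem:sim}, this formula depends on no frame and on no machine. Let $\mathcal F=(S,R)$, with $S\subseteq\Sigma^*$.

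\smallskip
$1\Rightarrow2$. Let $\mathcal N$ be the one-way machine that, on the input $f\#w$, chooses one of two procedures.
\begin{enumerate}
\item[(a)] Store $f$ and $w$, and guess an $R$-path from $w$ to a word $u$. Accept if $f$ contains the statement `$u\in X$'.
\item[(b)] Store $f$ and check that it is complete. Guess an automaton for a language $Y$, and check that $Y$ is contained in the language described by $f$. Compute an automaton for $\dia R^*Y$ by the given algorithm, and run it on $w$ without storing $w$.
\end{enumerate}
Interpret $T_1,\dots,T_r$ as Lemma \ref{lem:sim} prescribes for $\mathcal N$. For $X\subseteq S$ we obtain three properties.
\begin{itemize}
\item $\beta(X)\subseteq\dia R^*X$, because on a fact list for $X$ both procedures accept only words from $\dia R^*X$.
\item If $X$ is not regular, then $\beta(X)=\dia R^*X$. Indeed, there are rulers of every length, and procedure (a) applies.
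\item For every regular $Y\subseteq S$ there is a number $C_Y$ such that $\dia R^*Y\subseteq\beta(X)$ whenever $X$ is regular, $Y\subseteq X$ and $n(X)\geq C_Y$.
\end{itemize}
To see the third property, fix an automaton for $Y$ and put $n=n(X)$. Procedure (b) stores a complete list of length $O(n^2)$. It checks the inclusion by marking the reachable states of a product automaton with $O(n)$ states. The rest of its space depends on $Y$ only. So it accepts every $w\in\dia R^*Y$ in space $C_Yn^2$, for some constant $C_Y$. The matching $M$ has a ruler of length $n^3$, which suffices when $n\geq C_Y$.

We show that $\alpha$ accelerates $(S',R')=\mathcal F[T_1,\dots,T_r]$. The two inclusions follow from the first property. Given $Z\subseteq S'$, let $Z_0=Z$, $Z_{i+1}=\alpha(Z_i)$ and $X_i=Z_i\cap S$. No edge leaves $S$, so
\[
X_{i+1}=X_i\cup\dia RX_i\cup\beta(X_i)\ \subseteq\ \dia R^*X_0 .
\]
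We claim that $X_j=\dia R^*X_0$ for some $j$. If $X_0$ is not regular, take $j=1$. Otherwise all $X_i$ are regular. If $X_{i+1}=X_i$ for some $i$, then $X_i$ is closed under $\dia R$, and we take $j=i$. If not, the $X_i$ are pairwise different. Only finitely many languages over $\Sigma$ have fewer than $C_{X_0}$ states, so $n(X_i)\geq C_{X_0}$ for some $i$. The third property, with $Y=X_0$, then gives the claim for $j=i+1$.

By (\ref{eq:reach}) we now have $Z_{j+r+2}=\dia{R'}^*Z$, and the sequence is constant from there on.

\smallskip
$2\Rightarrow1$. Given a regular $X\subseteq S$, compute automata for $X,\alpha(X),\alpha(\alpha(X)),\dots$ in the larger frame, until two consecutive languages are equal. Since $\mathcal F$ is a generated subframe, the intersection of the last language with $S$ is $\dia R^*X$.

\smallskip
$1\Rightarrow3$. By (\ref{eq:reach}), every layered extension has effective reachability. So all formulae of the extended language have effectively regular extensions in it.

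\smallskip
$3\Rightarrow1$. This step rests on the phenomenon discovered in \cite{LZ,ZKL}. Suppose that $\dia R^*X$ is not regular for some regular $X\subseteq S$. Then $S$ is infinite, so it has a recursively enumerable undecidable subset $H$. The operator that returns $H$ on non-regular languages and $\emptyset$ on regular ones is arithmetical. By Theorem \ref{thm:all}, a term $\varphi$ defines it.

Take the layered extension of $\mathcal F$ by the relations of $\varphi$, and evaluate $p$ as $X$. Then $\varphi^\sharp(\dia R^*p)$ has the extension $H$. If $q$ is evaluated as $\{w\}$, where $w\in S$, then $q\wedge\varphi^\sharp(\dia R^*p)$ is satisfiable iff $w\in H$. This contradicts 3.

So $\dia R^*X$ is regular for every regular $X\subseteq S$. To find it, use the layered extension with $r=0$, in which $\lambda_2$ defines $S$. Evaluate $p$ as $X$, and let $q$ run through the regular subsets of $S$ until $\lambda_2\wedge\neg(q\leftrightarrow\dia R^*p)$ is unsatisfiable.\eop
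\end{proof}

The frames accelerated by $\alpha$ form a class that is closed under isomorphism. One and the same algorithm computes reachability in every rational presentation of each of its members. By Theorem \ref{thm:reach}, every rational frame with effective reachability is a generated subframe of a rational member of this class.

In the elementary case the iteration can be removed.

\begin{corollary}
A rational frame has elementary reachability iff it is a generated subframe of a rational frame on which $\dia R^*p$ is equivalent, under all valuations, to a formula of \Kt.
\end{corollary}

\begin{proof}
If $\mathcal F=(S,R)$ has elementary reachability, then $X\mapsto\dia R^*(X\cap S)$ satisfies the conditions of Theorem \ref{thm:all}, so a term $\varphi$ over some $T_1,\dots,T_r$ defines it. By Lemma \ref{lem:layers} and (\ref{eq:reach}), on $\mathcal F[T_1,\dots,T_r]$ the formula $\dia R^*p$ is equivalent to
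\[
\bigvee_{i\leq r+2}\dia R^i\bigl(p\vee\varphi^\sharp(p)\bigr).
\]
Conversely, a fixed formula is evaluated in elementary time, and it remains to intersect its extension with $S$.\eop
\end{proof}

\section{Concluding remarks}

Although a formula of \Kt{} inspects only a bounded neighbourhood of a state, on rational frames such formulae express every elementary construction on regular languages. From the third level on, each alternation adds exactly one exponential of work space. We have not characterized the operators of the levels $\EE_1$ and $\EE_2$.

Theorem \ref{thm:reach} concerns reachability from regular sets, not the weaker requirement that reachability between two given states be decidable. It is an embedding theorem: the added layers encode a reachability algorithm for the frame, so the theorem does not supply a test for whether such an algorithm exists. Our formula $\alpha$ uses $p$ both positively and negatively. We do not know whether a positive formula can take its place.

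\end{document}
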